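# THE COST OF PRECISION IN SHARED ATTENTION CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft prompt steers a frozen attention layer through finitely many equal-weight records. We ask how many records it takes to get more digits of the response right. In a two-head scalar interface, the exponential growth rate of the count needed for the target $m\tanh q$ was recently found at each fixed relative tolerance. We determine this rate at every tolerance $e^{-cm}$, as the value of an obstacle problem in the complex query plane. The rate first rises like $\sqrt c$ and then stops at a finite $c$, after which further digits cost nothing in the exponent. Libraries that treat the two heads alike are optimal at fixed tolerance, but strictly suboptimal throughout the rising part: breaking the symmetry exactly doubles the number of correct digits at the same rate. Confining records to the top eigenspace of the value map raises the rate at every $c$, and can make the required accuracy unattainable with any number of records. At zero error the answer is arithmetic. A rational value coupling achieves the saturated rate, while a transcendental one needs at least $2^{m-1/2}$ records.

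## 1 INTRODUCTION

When frozen projections derive both a key and a value from each prompt vector, prompt length limits which responses attention can produce. Anonymous (2026) made this quantitative for two heads that share a scalar query $q\in[-Q,Q]$. For the target $m\tanh q$, that paper finds the limit of $m^{-1}\log N$, where $N$ is the smallest number of records achieving a fixed relative tolerance $\delta$. As $\delta\downarrow0$ the rate tends to $J(t/A)$. Here $t=\tanh Q$, $A$ is the top eigenvalue of the value map, and $J$ is a binary relative entropy.

A fixed relative tolerance allows an absolute error proportional to $m$. The same paper notes that $2^m$ records represent the target exactly when $m$ is odd. In its running example the two rates are $0.135$ and $0.693$, and it gives no rate for the accuracies in between. **Which digits of the response account for this gap, and what does each of them cost?**

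The answer depends on queries that are never asked. The output is analytic in $q$, so exponential accuracy on $[-Q,Q]$ forces accuracy on a larger interval, and the library must pay for that interval too. It can limit the spread by curving its log-partition function, but curvature also costs records. The best compromise solves a planar obstacle problem.

Our contributions are:

1. **The exact rate at every exponential precision**, for arbitrary and for head-symmetric libraries. The two differ by a factor of two in the precision exponent (Theorem 1).
2. **The shape of the rate**: a square-root onset, strict growth, and saturation at $J(1/A)$ below an explicit precision (Theorem 2).
3. **A strict eigenspace loss at every precision**, together with an error floor that no count removes (Theorem 3).
4. **The count at zero error**, which separates rational from transcendental couplings (Theorem 4).

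## 2 THE INTERFACE AND THE PRECISION EXPONENT

We use the model of Anonymous (2026). Fix $Q,\epsilon>0$ and put $A=1+2\epsilon$ and $t=\tanh Q$. A *library* at integer amplitude $m$ is a multiset of $N$ records $(x_i,y_i)\in[-m,m]^2$. Its output is

$$F=\frac12\Big(\frac{V_1}{Z_1}+\frac{V_2}{Z_2}\Big),\qquad Z_1(q)=\sum_i e^{qx_i},\qquad V_1(q)=\sum_i[(1+\epsilon)x_i-\epsilon y_i]e^{qx_i},\tag{1}$$

where $Z_2,V_2$ are obtained by exchanging $x$ and $y$. It has *tolerance* $\delta$ if $|F(q)-m\tanh q|\le\delta m$ on $[-Q,Q]$.

Let $N_*(m,\delta)$ be the least size of such a library containing the two *anchors* $\pm(1,1)$. Define $N_{\rm sym}$ by also requiring the library to be *symmetric*, that is, invariant under $(x,y)\mapsto(y,x)$. Define $N_{\rm anti}$ by instead requiring all records other than the two anchors to lie on the top eigenspace $y=-x$. An empty minimum is $+\infty$.

A positive sequence $\delta_m\to0$ has *precision exponent* $c\in[0,\infty)$ if $m^{-1}\log(1/\delta_m)\to c$. Write

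$$J(s)=s\operatorname{artanh}s+\tfrac12\log(1-s^2),\qquad J_\lambda(s)=J(\lambda s)/\lambda,$$

so that $J_\lambda'(s)=\operatorname{artanh}(\lambda s)$. For a complex query $z$ we put $q=\operatorname{Re}z$. Convex functions of $q$ are regarded as subharmonic functions of $z$ that are constant on vertical lines.

Table 1: The limit of $m^{-1}\log N_*$ as the tolerance shrinks.

| Relative tolerance | Rate | Reference |
|---|---|---|
| Fixed $\delta>0$ | $J([(t-(A+1)\delta)/A]_+)$ | Anonymous (2026) |
| Vanishing, but $e^{-o(m)}$ | $J(t/A)$ | Theorem 1 |
| $e^{-cm}$ | $\Lambda(c/2)$, defined in (3) | Theorem 1 |
| $e^{-cm}$ with $c\ge2\log(2/t)$ | $J(1/A)$ | Theorem 2 |
| Zero, $\epsilon$ rational | $J(1/A)$ | Theorem 4 |
| Zero, $\epsilon$ transcendental, $m$ odd | $\log2$ | Theorem 4 |

## 3 SHARP COUNT RATES AT EVERY PRECISION

For $0\le a\le b<1/A$, let $u_{a,b}$ be the even convex function with $u_{a,b}(0)=0$ and

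$$u_{a,b}'(q)=\min\big\{\tanh q,\ \max\{a,\tanh(q)/A\},\ b\big\},\qquad q\ge0.\tag{2}$$

This derivative is a path for the mean retrieved key, divided by $m$. It follows $\tanh q$ up to $a$, waits, and then follows $\tanh(q)/A$ up to $b$. It is constant beyond $X_b=\operatorname{artanh}(Ab)$. Its *cost* is $I_a(b)=J(a)+J_A(b)-J_A(a)$.

For convex $u$ and $c>0$, let $\mathcal F(u,c)$ be the set of subharmonic functions $v$ on $\mathbb C$ such that

$$v\le u\ \text{ on }\mathbb C,\qquad v\le u-c\ \text{ on the real segment }[-Q,Q].$$

Say that $(a,b)$ *screens* $c$ if some $v\in\mathcal F(u_{a,b},c)$ equals $u_{a,b}$ wherever $|q|\ge X_b$. This forces $X_b>Q$. Define $\Lambda(0)=J(t/A)$ and

$$\Lambda(c)=\min\Big\{J(1/A),\ \inf\{I_a(b):(a,b)\text{ screens }c\}\Big\},\qquad c>0.\tag{3}$$

**Theorem 1 (Exact rates).** *If $\delta_m$ has precision exponent $c\in[0,\infty)$, then*

$$\lim_{m\to\infty}\frac{\log N_*(m,\delta_m)}m=\Lambda(c/2),\qquad \lim_{m\to\infty}\frac{\log N_{\rm sym}(m,\delta_m)}m=\Lambda(c).$$

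**Theorem 2 (Onset and saturation).** *The function $\Lambda$ is continuous, and $\Lambda(c)-J(t/A)=\Theta(\sqrt c)$ as $c\downarrow0$. There is $c_*\in(0,\log(2/t)]$ such that $\Lambda$ is strictly increasing on $[0,c_*]$ and equals $J(1/A)$ on $[c_*,\infty)$.*

**Reading the theorems.** The first $o(m)$ digits do not raise the rate above $J(t/A)$. In particular, constant absolute error has that rate. The next digits have unbounded marginal cost. From tolerance $(t/2)^{2m}$ onward, the rate depends on neither $c$ nor $Q$. At $Q=1$ and $\epsilon=1/4$ it climbs from $0.1351$ to $0.2426$, and it has arrived by $c=1.94$.

The rate-optimal libraries of Anonymous (2026) are symmetric. For every $0<c<2c_*$, symmetric libraries need exponentially more records than general ones.

### 3.1 WHY PRECISION COSTS RECORDS: ACCURACY SPREADS

Take a symmetric library with output $V/Z$, and put $u=m^{-1}\log(Z/N)$. The error numerator $E=(V\cosh z-mZ\sinh z)/(mN)$ is entire. Up to $o(1)$, the subharmonic function $m^{-1}\log|E|$ lies below $u$ everywhere and below $u-c$ on $[-Q,Q]$. The library is therefore accurate at every real query where the largest member of $\mathcal F(u,c)$ stays below $u$.

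The entropy-area bound of Anonymous (2026) then charges for this larger interval. If the interval is the whole line, the charge is $J(1/A)$. This must happen for large $c$, because the paths (2) have too little curvature to close a deep gap.

### 3.2 CONVERSE AND CONSTRUCTION MECHANISMS

**Converse.** A reflection argument shows that contact with the obstacle at one real point implies contact along a vertical line. A dilation then reduces every possible key path to the family (2). For an asymmetric library the common denominator is $Z_1Z_2$, which doubles the obstacle and so halves $c$.

**Matching constructions.** If $Z=2\cosh z\,P$ and $V=2m\sinh z\,P$, the output is exact for every $P$. For suitable $P$, records on the two diagonals realize all coefficients of this pair except those at the extreme keys. Hörmander's $\bar\partial$ estimate turns a screening function into a small correction of that defect.

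To double the precision, we perturb the two denominators differently, so that they are quantitatively coprime apart from the factor $\cosh z$. A Bézout identity then lets the errors of the heads cancel. A fixed-point argument converts weighted records into equal-weight ones.

## 4 THE EIGENSPACE RESTRICTION AND ZERO ERROR

**Theorem 3 (Restriction loss at every precision).**

*(i) If $\delta_m$ has precision exponent $c\in[0,\infty)$, then $\liminf m^{-1}\log N_{\rm anti}(m,\delta_m)>\Lambda(c/2)$.*

*(ii) There is $C=C(Q,\epsilon)$ such that every library lying entirely on $y=-x$, of any size, has tolerance at least $\big(e^{-m}\operatorname{dist}(m/A,\mathbb Z)\big)^C$.*

Part (ii) concerns the anchor-free line. For $\epsilon=1/4$ and $3\nmid m$ it gives an error floor $e^{-O(m)}$. Unrestricted records pass below this floor at rate $J(1/A)$.

**Theorem 4 (Zero error).** *If $\epsilon$ is rational, then $m^{-1}\log N_*(m,0)\to J(1/A)$, and integer records attain this rate. If $\epsilon$ is transcendental, then $N_*(m,0)\ge2^{m-1/2}$ for every $m$.*

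For transcendental $\epsilon$ and odd $m$, the known library of $2^m$ records is thus optimal within a factor $\sqrt2$. For rational $\epsilon$ it is exponentially larger than necessary.

## 5 RELATIONSHIP TO PRIOR WORK

**Counting attention records.** The closest work is Anonymous (2026). We take from it the interface, the pairwise symmetrization, the inequality $f\le F\le Af$, the entropy-area bound and the idea of truncating a large-deviation weight sequence. Its constructions fix a positive error slack before $m\to\infty$, and its unrestricted converse never exceeds $J(t/A)$.

Usami et al. (2026) count weighted atoms for the exact fusion of several heads. They also use the product of the denominators, and the fact that exact equality on an open set extends to all queries. Our converse quantifies that extension at nonzero error. Raikova (2026) connects repeated keys in finite scalar attention tables with equal-weight quadrature.

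**Analytic ingredients.** The decay of accuracy under analytic continuation is classical; see Trefethen (2020). Matching a subharmonic envelope by $\bar\partial$ estimates is the standard method for Bergman kernel asymptotics (Berman, 2009). Bergweiler and Eremenko (2015) study the potentials of polynomials with positive coefficients through the inequality $|Z(z)|\le Z(\operatorname{Re}z)$, in its multiplicative form. Bézout identities with growth bounds go back to the corona theorem and to Hörmander (1967). Our reflection step is the moving-plane method, and our equal-weight step adapts the topological rounding of Kane (2015). Theorem 3(ii) quantifies the classical fact that noninteger powers of $\cosh$ are not moment generating functions. None of these tools is new here.

## 6 DISCUSSION, LIMITATIONS, AND CONCLUSION

**What the result says.** Precision costs records because it enlarges the set of queries on which the library has to be correct. Once that set is the whole line, there is nothing more to pay for. Two different denominators slow the enlargement, a benefit that rates at fixed tolerance cannot detect.

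**Limitations.** The results concern one interface and one target family. Between $0$ and $c_*$ the formula for $\Lambda$ is variational, and we only bound $c_*$. The libraries of Theorem 1 have real coordinates supplied by an existence argument. We do not determine the restricted rate for $c>0$, or the zero-error rate for algebraic irrational $\epsilon$.

**Conclusion.** The gap between $J(t/A)$ and $\log2$ has two parts. The part below $J(1/A)$ pays for the first $O(m)$ digits, along the curve $\Lambda(c/2)$. The rest is never charged at a finite precision exponent. At zero error it is charged for transcendental couplings and not for rational ones.

## REFERENCES

Anonymous. The cost of eigenspace restriction in shared attention control. Submission to ICLR 2027, 2026.

W. Bergweiler and A. Eremenko. Distribution of zeros of polynomials with positive coefficients. *Ann. Acad. Sci. Fenn. Math.* 40, 2015.

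R. Berman. Bergman kernels and equilibrium measures for line bundles over projective manifolds. *Amer. J. Math.* 131, 2009.

L. Hörmander. Generators for some rings of analytic functions. *Bull. Amer. Math. Soc.* 73, 1967.

L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

D. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.* 367, 2015.

E. Raikova. The convex hull of scalar softmax attention. arXiv:2612.41648, 2026.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* 60, 2020.

H. Usami, K. Hara, A. Tsuboi, and N. Matsuda. Exact fusion of softmax attention heads can require exponentially many atoms. arXiv:2611.02943, 2026.

## GUIDE TO THE APPENDICES

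Appendices A and B prove the lower and upper bounds of Theorem 1. Appendix C proves Theorem 2 and the remaining upper bound at $c=0$. Appendices D and E prove Theorems 3 and 4.

Besides the maximum principle, we use three standard facts (Ransford, 1995, Chapters 2–4).

* **(P1)** For subharmonic functions that are locally uniformly bounded above, the upper semicontinuous regularization of a supremum or a limsup is subharmonic or identically $-\infty$. Regularization changes values only on a polar set. A continuous upper bound that a subharmonic function satisfies on a segment outside a polar set holds on the whole segment.
* **(P2)** Suppose two subharmonic functions agree on a line, and the second is at least the first on one side. Replacing the first by the second on that side gives a subharmonic function.
* **(P3)** Suppose a subharmonic function on a bounded domain is at most $B$, with boundary values at most $B-c$ on a set of harmonic measure $\omega$ seen from $z$. Then its value at $z$ is at most $B-\omega c$.

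## A CONVERSE

A *profile* is an even convex function $u$ on $\mathbb R$ with $u(0)=0$. Its *area* is

$$\mathcal E(u)=\sup_{q>0}\,[qu'(q)-u(q)]=\int_0^\infty[u'(\infty)-u'(q)]\,dq .$$

It *tracks on* $(0,X)$, where $X\le\infty$, if $\tanh(q)/A\le u'(q)\le\tanh q$ almost everywhere there. In that case put $\beta=\tanh(X)/A$ and $q_0=\operatorname{artanh}\beta<X$. Since $u'(\infty)\ge\beta$,

$$\mathcal E(u)\ge\int_0^{q_0}(\beta-\tanh q)\,dq=J(\beta),\tag{4}$$

with equality only if $u$ is affine on $[q_0,\infty)$.

Extend the cost to the even function $I_a=\max\{J,J_A-\kappa\}$, where $\kappa=J_A(a)-J(a)$. Inverting (2) gives

$$u_{a,b}(q)=\max_{|s|\le b}\,[sq-I_a(s)].\tag{5}$$

### A.1 Step 1. Symmetrize

This step and (4) are due to Anonymous (2026, Appendix A). We include the short proofs.

The $N^2$ records $(x_i+y_j,y_i+x_j)$ form a symmetric library with partition sums $Z_1Z_2$ and output $2F$. The union of a symmetric library with its negative outputs a convex combination of $F(q)$ and $-F(-q)$. Call a symmetric, sign-invariant library *balanced*. At unchanged tolerance, it follows that:

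* any library gives a balanced one with $2N^2$ records at amplitude $2m$;
* a symmetric library gives a balanced one with $2N$ records at amplitude $m$.

For a balanced library write $Z=Z_1=Z_2$, $V=V_1=V_2$ and $f=Z'/Z$. The symmetries $(x,y)\mapsto\pm(y,x)$ give, for $q\ge0$,

$$2\sum_i(x_i\mp y_i)e^{qx_i}=\sum_i(x_i\mp y_i)(e^{qx_i}-e^{\pm qy_i})\ge0 .$$

Also $\log Z-qf\ge0$, because it is the entropy of the attention weights. Hence

$$f\le F\le Af\quad(q\ge0),\qquad \mathcal E\big(m^{-1}\log(Z/N)\big)\le m^{-1}\log N.\tag{6}$$

This step uses neither the box nor the anchors.

### A.2 Step 2. Pass to an obstacle problem

**Lemma 5.** *Take balanced libraries along a sequence $m\to\infty$, with precision exponent $c$ and $m^{-1}\log N\to R<\infty$. There is a profile $u$ with $\mathcal E(u)\le R$ that tracks on $(0,Q)$. If $c>0$, there are also $X\in(Q,\infty]$ and $v\in\mathcal F(u,c)$ such that:*

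* *$u$ tracks on $(0,X)$, and $v<u$ on this real interval;*
* *if $X<\infty$, then $v=u$ on the lines $|q|=X$.*

*If all records satisfy $|x+y|\le4$, then $u'=\tanh(q)/A$ on these tracking intervals.*

*Proof.* The profiles $u_m=m^{-1}\log(Z/N)$ are 1-Lipschitz. Along a subsequence they converge locally uniformly to a profile $u$, and $f/m=u_m'\to u'$ wherever $u$ is differentiable. By (6), $\mathcal E(u)\le R$, and $u$ tracks on any interval where $F/m\to\tanh$ pointwise. If $|x+y|\le4$, then $|F-Af|\le4\epsilon$, which gives the last assertion.

Let $c>0$. The class $\mathcal F(u,c)$ contains $u-c$. By (P1) it has a largest member $v$, which is necessarily even. The entire function $E_m=(V\cosh z-mZ\sinh z)/(mN)$ satisfies

$$|E_m(z)|\le(A+1)e^{mu_m(q)}\cosh q,\qquad \frac{F(q)}m-\tanh q=\frac{E_m(q)e^{-mu_m(q)}}{\cosh q}.$$

By (P1), $\limsup m^{-1}\log|E_m|\le v$. Thus $F/m\to\tanh$ at every real point where $v<u$. Let $X$ be the first positive real point with $v=u$, or $\infty$ if there is none. The contact set is closed by upper semicontinuity, so $X$ is well defined and exceeds $Q$.

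For $h>0$, replace $v(z)$ by $\max\{v(z),v(\bar z+ih)\}$ on $\operatorname{Im}z\ge h/2$. By (P2) the result is in $\mathcal F(u,c)$, so it equals $v$. Therefore $v(q+ih)\ge v(q)$. The same argument applies below the real axis. Contact at $\pm X$ thus extends to both vertical lines. □

### A.3 Step 3. Reduce to two parameters

**Lemma 6.** *Let $u$ track on $(0,X)$, with $Q<X<\infty$ and $\mathcal E(u)<\infty$. Suppose $v\in\mathcal F(u,c)$ equals $u$ on $|q|=X$. With $\beta=\tanh(X)/A$,*

$$\Lambda(\theta c)\le\theta\,\mathcal E(u)+(1-\theta)J(\beta),\qquad 0<\theta\le1.\tag{7}$$

*Proof.* The profile $u_{\beta,\beta}$ tracks on $(0,X)$ and has area $J(\beta)$. Replacing $u,v$ by $\theta u+(1-\theta)u_{\beta,\beta}$ and $\theta v+(1-\theta)u_{\beta,\beta}$ reduces the claim to $\theta=1$. We may assume $R:=\mathcal E(u)<J(1/A)$.

*Choice of $(a,b)$.* Put $s_0=u'(X-)>0$. Let the profile $\tilde u$ agree with $u$ on $[0,X]$ and have derivative $\max\{s_0,\tanh(q)/A\}$ beyond $X$. It tracks on $(0,\infty)$. Its convex conjugate $\tilde I$ therefore satisfies $\tilde I(0)=0$ and $J'\le\tilde I'\le J_A'$ on $(0,1/A)$.

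Hence $\tilde I(b)=R$ for some $b<1/A$. Since $\tilde I(s_0)=Xs_0-u(X)\le R$, we have $s_0\le b$. The number $\kappa=J_A(b)-R$ lies in $[0,J_A(b)-J(b)]$, so it equals $J_A(a)-J(a)$ for some $a\in[0,b]$.

Integrate the lower derivative bound from $0$, and the upper one back from $b$. This gives $\tilde I\ge I_a$ on $[0,b]$, with $I_a(b)=R$. By (5) and $s_0\le b$, we get $u\le u_{a,b}$ on $[-X,X]$.

*The screening function.* Put $b_0=(u(X)+R)/X$. Then $b_0\ge b$, because $bX-u(X)\le\tilde I(b)$. The area bound makes $(u(q)+R)/q$ nonincreasing, so $u\le b_0|q|-R$ for $|q|\ge X$. By (P2), replacing $v$ by $b_0|q|-R$ there gives a subharmonic function $v_0$.

Set $\lambda=b/b_0\le1$ and $v_1(z)=v_0(\lambda z)$. Where $|\lambda q|\le X$, we have $v_1\le u(\lambda q)\le u_{a,b}(q)$, with an additional $-c$ on $[-Q,Q]$. Elsewhere $v_1=b|q|-R\le u_{a,b}$. Thus $v_1\in\mathcal F(u_{a,b},c)$.

On each half-plane of $|q|>X_b$, the function $v_1-u_{a,b}$ is subharmonic, nonpositive, and zero for large $|q|$. It vanishes there by the maximum principle, and on the boundary by semicontinuity. So $(a,b)$ screens $c$ at cost $R$. □

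### A.4 Step 4. Conclude

In Lemma 5 we have $R\ge\Lambda(c)$. This follows from (4) if $c=0$ or $X=\infty$, and from Lemma 6 otherwise. Step 1 preserves the count rate. It preserves the precision exponent of symmetric libraries and halves that of arbitrary ones. Both lower bounds of Theorem 1 follow. □

## B COUNTED CONSTRUCTION

Fix $c>0$. We build symmetric libraries with relative error $e^{-c'm}$, and general ones with relative error $e^{-2c'm}$, for some $c'>c$ and at a rate arbitrarily close to $\Lambda(c)$. The two terms of (3) give two cases.

* In the *saturated case*, fix $\hat b\in(1/A,1)$ and $\lambda_1=\lambda_2\in(1,1/\hat b)$, and put $\hat I=J_{\lambda_1}$. Only Steps 2, 5 and 6 are needed.
* In the *screened case*, $(a,b)$ screens $c$ through a function $v$. Step 1 defines $\hat b$ and $\hat I$.

All statements hold for large $m$. The symbol $\lesssim$ hides a factor polynomial in $m$ and uniform in $z$.

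### B.1 Step 1. Create margins

Write $u=u_{a,b}$ and $X=X_b$. Fix $\hat b\in(b,1/A)$ and define $\sigma>0$ by

$$8\sigma=I_a(\hat b)-I_a(b)-X(\hat b-b).$$

Choose $1<\lambda_1<\lambda_2<A$ so that $\hat I=\max\{J_{\lambda_1},J_{\lambda_2}-\kappa\}$ is within $\sigma/2$ of $I_a$ on $[0,\hat b]$. Put

$$\hat u(q)=\max_{|s|\le\hat b}[sq-\hat I(s)],\qquad L(q)=\hat b|q|-\hat I(\hat b)\le\hat u(q).$$

We claim that there are $X'>X$, $Y>0$ and a subharmonic $\hat v$, depending only on $q$ when $|\operatorname{Im}z|\ge Y$, such that

$$\hat v\in\mathcal F(\hat u,c+\sigma),\qquad L+\hat u\le2\hat v-2\sigma\ \text{ on the band }X\le|q|\le X'.\tag{8}$$

By (5), $\hat u\ge u-\sigma/2$ everywhere. Also $\hat u(X)\le u(X)+\sigma/2$ and $L(X)\le u(X)-15\sigma/2$. Choose $X'$ so that $\hat u\le u+\sigma$ and $L\le u-7\sigma$ on the band. Choose $X''>X'$ with $L(X'')>u(X'')$.

Let $G(z)=\log(|z|/Y)+(1-|z|^2/Y^2)/2$ for $|z|\le Y$, and $G=0$ elsewhere. Then $G\le0$, and $G+q^2/Y^2$ is subharmonic. Take $Y$ so large that $G\le-c$ on $[-Q,Q]$ and $(X''/Y)^2\le\sigma/2$. Set

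$$v_1=\max\{v,\ u+G+q^2/Y^2\}-2\sigma .$$

For $|q|\le X''$ we have $v_1\le u-3\sigma/2\le\hat u-\sigma$, with an additional $-c$ on $[-Q,Q]$. For $|q|\ge X$ we have $v_1\ge u-2\sigma$. When $|\operatorname{Im}z|\ge Y$, $v_1$ equals $u+q^2/Y^2-2\sigma$.

Define $\hat v$ to be $v_1$ on $|q|\le X$, $\max\{v_1,L\}$ on $X\le|q|\le X''$, and $L$ beyond. It equals $v_1$ near $|q|=X$ and $L$ near $|q|=X''$, so it is subharmonic. On the band, $L+\hat u\le2u-6\sigma\le2\hat v-2\sigma$. This proves (8).

### B.2 Step 2. Build a library that is exact except at its extreme keys

Let $K=\lceil m\hat b\rceil+1$ and $M=rm^4$. The integer $r$ is fixed in Step 4, and is $1$ when that step is not used. Put

$$\Gamma=M^{-1}\mathbb Z\cap[-K-1,K+1],\qquad w_k=e^{-m\hat I(k/m)},\qquad P=\sum_{k\in\Gamma,\ |k|\le K}w_ke^{kz}.$$

Let $Z_k,V_k$ be the coefficients of $e^{kz}$ in $Z=2\cosh z\,P$ and $V=2m\sinh z\,P$. Then $Z_k=\Theta(w_k)$ on $\Gamma$. For $0<k\le K-1$,

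$$\frac{V_k}{Z_k}=m\,\frac{w_{k-1}-w_{k+1}}{w_{k-1}+w_{k+1}}=m\tanh\Big(\frac m2\int_{|k-1|/m}^{(k+1)/m}\hat I'(s)\,ds\Big).$$

We have $J_{\lambda_1}'\le\hat I'\le J_{\lambda_2}'$ on the range of integration. With $J_{\lambda_i}$ in place of $\hat I$, the argument of $\tanh$ is a central difference at $s=k/m$. It equals $J'_{\lambda_i}(s)+O(s/m^2)$, because its error is odd in $s$ with derivative $O(m^{-2})$. Therefore

$$\lambda_1-o(1)\le\frac{V_k}{kZ_k}\le\lambda_2+o(1)\qquad\text{uniformly for }0<|k|\le K-1.\tag{9}$$

For $|k|>K-1$ the ratio is $m/|k|\to1/\hat b$. In the saturated case this limit lies in $(1,A)$, and we put $T=0$. In the screened case define $T=\sum_{|k|>K-1}T_ke^{kz}$ by $V_k+T_k=\lambda_1kZ_k$. Then $T$ is odd and $|T|\lesssim e^{mL}$ on $|q|\le X'$.

In both cases the equations

$$d_k^++d_k^-=Z_k,\qquad k(d_k^++Ad_k^-)=V_k+T_k\tag{10}$$

have positive solutions $d_k^\pm=\Theta(w_k)$, even in $k$. At $k=0$ take $d_0^\pm=Z_0/2$. Place mass $d_k^\pm$ at $(k,\pm k)$. This *weighted* library is balanced, and each head has denominator $Z$ and numerator $V+T$. In the saturated case it is exact.

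### B.3 Step 3. Correct the defect

Put $W=(K/\hat b)\hat u$. Then $m\hat u+|q|-O(1)\le W\le m\hat u+2|q|$. Moreover, $\inf_q(W-kq)$ is $\log w_k+O(1)$ for $|k|\le K$, and is $-\infty$ otherwise. Thus $|P|\lesssim e^W$, and $P\gtrsim e^{m\hat u}$ on $[-Q,Q]$.

"Periodic" will mean $2\pi iM$-periodic. By Cauchy's estimates in $\zeta=e^{z/M}$, a periodic entire function bounded by $\theta e^W$ has only frequencies $|k|\le K$, with coefficients $O(\theta w_k)$. Call it *negligible* if $\theta$ is exponentially small in $m$.

Let $P_1,P_2$ be even, with real coefficients, and differ negligibly from $P$. Put $E=T$ if $j=1$, and $E=T(P_1+P_2)$ if $j=2$. We claim that some odd periodic entire $h$ with real coefficients satisfies

$$|h|\lesssim e^{jW-2\sigma m}\ \text{ on }\mathbb C,\qquad |E-h|\lesssim e^{jm(\hat u-c-\sigma/2)}\ \text{ on }[-Q,Q].\tag{11}$$

We use Hörmander (1990, Theorem 4.4.2). If $\varphi$ is subharmonic on an open subset of $\mathbb C$, then $\partial g/\partial\bar\zeta=\psi$ has a solution there with $\int|g|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|\psi|^2e^{-\varphi}$, whenever the right side is finite.

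By (8) and $\hat v\le\hat u$, we have $|E|\lesssim e^{m(j\hat v-2\sigma)}$ on the band. Since $L-\hat u$ is nondecreasing in $|q|$, we also have $|E|\lesssim e^{m(j\hat u-2\sigma)}$ on all of $|q|\le X'$.

Take a smooth cutoff $\chi(q)$ equal to $1$ on $|q|\le X$ and $0$ on $|q|\ge X'$. As $\pi M>Y$, the restriction of $2jm\hat v$ to $|\operatorname{Im}z|\le\pi M$ defines a subharmonic weight in $\zeta\in\mathbb C\setminus\{0\}$. We obtain a periodic $g$ with $\bar\partial g=E\,\bar\partial\chi$ and, integrating over one period in $z$,

$$\int\frac{|g|^2e^{-2jm\hat v}}{4M^2\cosh^2(q/M)}\le\int|E\,\bar\partial\chi|^2e^{-2jm\hat v}\lesssim e^{-4\sigma m}.$$

The function $h=\chi E-g$ is entire. The mean value inequality on discs of radius $1/m$, together with $\hat v\le\hat u$, gives the first bound in (11).

On a fixed neighborhood of $[-Q,Q]$, the function $g=E-h$ is holomorphic, and $\hat v\le\hat u-c-\sigma/2$ by semicontinuity. The mean value inequality gives the second bound. Passing to the odd part of $h$ with real coefficients preserves both.

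For $j=1$, give both heads the denominator $Z$ and the numerator $V+T-h$. The correction $h$ is negligible, and the output error is $|T-h|/Z\lesssim e^{-(c+\sigma/2)m}$.

### B.4 Step 4. Split the correction between unequal heads

For $j=2$, put $\eta=\sigma/8$, $n=K/r$ and $q_l=\hat I'(l\hat b/r)$ for $1\le l\le r$, using right derivatives. The $q_l$ are positive and distinct. Define the even periodic functions

$$D_\pm(z)=\prod_{l=1}^r\Big(1\pm\frac{\cosh nz}{\cosh nq_l}\Big).$$

The $l$th factor has modulus at most $2e^{n[|q|-q_l]_+}$. Outside the strips $\big||q|-q_l\big|<1/n$, its modulus is at least $\frac12e^{n[|q|-q_l]_+}$.

The function $D_+$ has $2KM$ zeros per period, all simple, at $\pm q_l+i\pi(2\mathbb Z+1)/n$. At such a zero, the vanishing factor has derivative of modulus $n\tanh nq_l$, and the corresponding factor of $D_-$ equals $2$.

Since $\hat u(q)=\int_0^{\hat b}[|q|-\hat I'(s)]_+\,ds$, a Riemann sum gives $n\sum_l[|q|-q_l]_+=W+O(m/r)$ uniformly in $q$. Fix $r$ large enough that:

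* $|D_\pm|\le e^{W+\eta m}$ everywhere;
* $|D_+|\ge e^{W-\eta m}$ outside the strips;
* $|D_+'|\ge e^{W-\eta m}$ and $|D_-|\ge e^{W-\eta m}$ at every zero $\omega$ of $D_+$.

Let $\theta=e^{-2\eta m}$. Choose $\tau\in[\theta,2\theta]$ at distance at least $\theta/(8KM)$ from each of the $2KM$ numbers $-P(\omega)/D_-(\omega)$. Set

$$P_1=P+\tau D_-,\qquad P_2=P_1+\theta D_+ .$$

Both perturbations are negligible, and $|P_1|\gtrsim e^{W-3\eta m}$ at every $\omega$. Take $h$ from (11) and interpolate over one period:

$$g_1(z)=\sum_\omega\frac{h(\omega)}{P_1(\omega)D_+'(\omega)}\cdot\frac{D_+(z)}{M(e^{(z-\omega)/M}-1)},\qquad g_2=\frac{h-g_1P_1}{D_+}.$$

Both functions are entire and periodic. Outside the strips, $M|e^{(z-\omega)/M}-1|\ge1/(2n)$, so

$$|g_1|\lesssim e^{W+(5\eta-2\sigma)m},\qquad |g_2|\lesssim e^{W+(6\eta-2\sigma)m}.$$

The maximum principle extends these bounds into the strips, across which $W$ changes by $O(1)$.

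Thus $h_1=g_2/\theta$ and $h_2=g_1-g_2/\theta$ are $\lesssim e^{W-\sigma m}$, hence negligible, and $h=h_1P_2+h_2P_1$. We may again pass to odd parts with real coefficients. Give head $i$ the sums

$$Z_i=2\cosh z\,P_i,\qquad V_i=2m\sinh z\,P_i+T-h_i .$$

On $[-Q,Q]$ we have $P_i\ge P/2$, so (11) yields

$$|F-m\tanh q|=\frac{|T(P_1+P_2)-h|}{4P_1P_2\cosh q}\lesssim e^{-(2c+\sigma)m}.$$

### B.5 Step 5. Realize both heads with shared records

First spread the library of Step 2 over $\Gamma^2$. Add mass $\min\{w_k,w_l\}/(m|\Gamma|)$ at every $(k,l)$. The total added with first coordinate $k$ is at most $w_k/m$. Remove half of that total from each of $(k,k)$ and $(k,-k)$. The four sums in (1) are unchanged, the library stays balanced, and every $(k,l)$ has mass $\gtrsim\min\{w_k,w_l\}$.

Now take the desired $Z_i,V_i$ from Step 3 or 4, and put $C_i=((1+\epsilon)Z_i'-V_i)/\epsilon$. For a library, $C_1$ is the weighted sum of $ye^{zx}$, and $C_2$ is that of $xe^{zy}$. We therefore need

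$$Z_1(0)=Z_2(0),\qquad C_1'(0)=C_2'(0).$$

These hold when $j=1$. When $j=2$, first multiply $Z_2,V_2$ by $Z_1(0)/Z_2(0)$. Then add $\xi Z_1\tanh z$ to $V_1$ and subtract $\xi Z_2\tanh z$ from $V_2$, choosing $\xi$ to meet the second condition. These terms are exponential sums, because $\cosh z$ divides $Z_i$. Neither operation changes $F$. Both are exponentially small, since the original mismatches are and since $Z_i(0)\ge1$.

Let $\alpha_i,\beta_i$ be the required changes in the coefficients of $Z_i,C_i$ relative to Step 2, viewed as signed measures on $\Gamma$. They are exponentially small relative to $w_k$. The $\alpha_i$ are even, with a common total mass $s_0$. The $\beta_i$ are odd, with a common first moment $s_1$.

Let $e_0$ be the unit mass at $0$, and let $e_1$ have masses $\pm\frac12$ at $\pm1$. Add the signed measure

$$\alpha_1\otimes e_0+\beta_1\otimes e_1+e_0\otimes\alpha_2+e_1\otimes\beta_2-s_0\,e_0\otimes e_0-s_1\,e_1\otimes e_1 .$$

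Integrating $1$ and $y$ over the second coordinate gives $\alpha_1$ and $\beta_1$. Integrating $1$ and $x$ over the first gives $\alpha_2$ and $\beta_2$. The added mass at $(k,l)$ is exponentially small relative to $\min\{w_k,w_l\}$, so positivity survives.

The total mass is $\lesssim1$. Normalizing gives a probability measure $\rho$ on $\Gamma^2\subset[-m,m]^2$ with the desired output and with $\min\rho\gtrsim e^{-m\hat I(\hat b)}$. It is symmetric unless Step 4 was used.

### B.6 Step 6. Make the weights equal

Let $\mathcal P$ be the polynomials of degree at most $m^2$ in each variable. Since $M\ge m^4$, Markov's derivative inequality bounds their supremum on the square $[-K-1,K+1]^2$ by twice their maximum on $\Gamma^2$.

For a signed measure $\mu$ on the square, let $\mathcal I\mu$ be the grid measure of least Euclidean norm that agrees with $\mu$ on $\mathcal P$. It is linear in the moments of $\mu$. By duality its entries are at most $2\|\mu\|$ in modulus, where $\|\mu\|$ is total variation.

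Enumerate the $\ell=|\Gamma|^2$ grid points, and let a continuous path $\gamma$ in the square visit the $l$th at time $l$. Put $N=\lceil(8\ell+1)/\min\rho\rceil$. For a nonnegative grid measure $\nu$ of mass $N-2$, with partial sums $S_l$, let $[\nu]$ be the multiset of points

$$\gamma\Big(1+\sum_{l<\ell}\min\{1,[i-S_l]_+\}\Big),\qquad i=1,\dots,N-2 .$$

These points depend continuously on $\nu$. Each index with $S_{l-1}\le i-1$ and $i\le S_l$ gives the $l$th grid point. There are between $\nu_l-2$ and $\nu_l$ such indices, so $\|[\nu]-\nu\|\le4\ell$.

Let $\nu^*$ be $N\rho$ with unit mass removed at each anchor. Consider the grid measures of mass $N-2$ whose entries are within $8\ell$ of those of $\nu^*$. They are nonnegative and form a compact convex set, which

$$\nu\longmapsto\nu^*-\mathcal I([\nu]-\nu)$$

maps continuously into itself. At a Brouwer fixed point, $[\nu]$ and the two anchors form an $N$-record library that agrees with $N\rho$ on $\mathcal P$.

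For $|q|\le Q$ and $|x|\le m$, the Taylor polynomial of $e^{qx}$ of degree $m^2-1$ has error at most $e^{-m^2}$. The normalized denominators are at least $e^{-Qm}$. The output therefore changes by at most $e^{-m^2+O(m)}$. If $\rho$ is symmetric, the union with the exchanged library is symmetric and has the same normalized moments.

The count is $\lesssim e^{m\hat I(\hat b)}$. In the screened case, $\hat I(\hat b)\to I_a(b)$ as $\hat b\downarrow b$. In the saturated case, it tends to $J(1/A)$ as $\hat b\downarrow1/A$ and $\lambda_1\downarrow1$. This proves the upper bounds of Theorem 1 for positive exponents. □

## C THE SHAPE OF THE RATE

Here $u=u_{a,b}$ in Steps 1 and 2. Since $u''\le\operatorname{sech}^2q$, every screening function $v$ makes $v-u+\log\cosh q$ subharmonic. The same holds with $|z-X_b|^2/4$ in place of $\log\cosh q$.

### C.1 Step 1. Square-root onset

For small $c$, take $a=t/A$ and $b=a+\sqrt{2c/A}$. Since $J_A'(a)=Q$ and $J_A''\ge A$,

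$$u(Q)-[bQ-I_a(b)]=J_A(b)-J_A(a)-Q(b-a)\ge c .$$

The function $u(q)-bq$ is nonincreasing, so $\max\{u-c,\ b|q|-I_a(b)\}$ is a screening function. Hence $\Lambda(c)\le J(t/A)+O(\sqrt c)$. Counts are monotone in the tolerance, so this also completes Theorem 1 at $c=0$.

Conversely, let $(a,b)$ screen $c$, and suppose $d=X_b-Q\le Q$. On the disc of radius $2d$ about $X_b$, the function $v-u+|z-X_b|^2/4$ is at most $d^2$. It is at most $d^2-c$ on the slit $[Q-d,Q]$, and it vanishes at the center. By (P3) and scale invariance, $d^2\ge\omega c$ for an absolute constant $\omega>0$.

Every screening pair therefore has

$$I_a(b)\ge J(b)\ge J\big(A^{-1}\tanh(Q+\min\{Q,\sqrt{\omega c}\})\big).$$

This gives the matching lower bound.

### C.2 Step 2. Saturation

Let $(a,b)$ screen $c$. The map $\xi=\tanh(z/2)$ sends $|\operatorname{Im}z|<\pi/2$ onto the unit disc, and $\cosh q=(1+|\xi|^2)/|1-\xi^2|$. Hence

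$$g=v-u+\log\frac{1+|\xi|^2}2$$

is subharmonic and nonpositive in the disc. Put $\xi_0=\tanh(Q/2)$ and $c'=c+\log\frac2{1+\xi_0^2}$. Then $g\le-c'$ on $[-\xi_0,\xi_0]$.

Let $\nu$ be the arcsine law on this slit, and set

$$U(\xi)=\int\log\Big|\frac{1-s\xi}{\xi-s}\Big|\,d\nu(s).$$

The function $U$ is continuous, harmonic off the slit, and zero on the circle. On the slit, $-\int\log|\xi-s|\,d\nu=\log(2/\xi_0)$ and $\int\log(1-s\xi)\,d\nu\le0$. The maximum principle gives $g\le-c'U/\log(2/\xi_0)$.

For real $\xi$ near $1$ we have $v=u$. As $\xi\uparrow1$,

$$\frac{g(\xi)}{1-\xi}\to-1,\qquad \frac{U(\xi)}{1-\xi}\to\int\frac{1+s}{1-s}\,d\nu\ge1 .$$

Thus $c'\le\log(2/\xi_0)$, which means $c\le\log\frac{1+\xi_0^2}{\xi_0}=\log(2/t)$. So $\Lambda(c)=J(1/A)$ for all $c>\log(2/t)$.

### C.3 Step 3. Continuity and strict growth

The function $\Lambda$ is nondecreasing, and Step 1 gives continuity at $0$. Suppose $c_n\to c>0$. By Theorem 1 we can let $n(m)$ run through the integers so slowly that

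$$m^{-1}\log N_{\rm sym}(m,e^{-c_{n(m)}m})-\Lambda(c_{n(m)})\to0 .$$

These tolerances have exponent $c$, so $\Lambda(c_n)\to\Lambda(c)$. Define $c_*$ as the least $c$ with $\Lambda(c)=J(1/A)$.

For $0<c<c_*$, apply Appendix A.1 and Lemma 5 to optimal symmetric libraries. This gives $u,v,X$ with $\mathcal E(u)\le\Lambda(c)<J(1/A)$, so $X<\infty$ by (4).

If (4) were an equality, $u$ would be affine on $[q_0,\infty)$. The maximum principle would then give $v=u$ for $q>q_0$, contradicting $v<u$ on $(0,X)$. Hence $J(\beta)<\mathcal E(u)$. Now (7) gives $\Lambda(\theta c)<\Lambda(c)$ for every $0<\theta<1$. This proves Theorem 2. □

## D THE EIGENSPACE RESTRICTION

### D.1 Step 1. Strict loss

Take a subsequence of restricted libraries with finite rate $R$. After the symmetrization of Appendix A.1, all records satisfy $|x+y|\le4$. Write $c$ for the halved precision exponent. We must show $\Lambda(c)<R$.

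Lemma 5 gives $u'=\tanh(q)/A$ on $(0,X)$, where we take $X=Q$ if $c=0$. With $\beta=\tanh(X)/A$, it follows that

$$R\ge\mathcal E(u)\ge J_A(\beta)>J(\beta),$$

reading $J(1)$ as $\log2$. This settles the cases $c=0$ and $X=\infty$. In the remaining case, we show that a little curvature near $q=0$ gains more precision than it costs.

Choose a closed elliptical neighborhood of $[-Q,Q]$ inside the open set $\{v-u<-c/2\}$. On its interior minus the segment, replace $|q|$ by the harmonic function with the same boundary values. The result is a continuous subharmonic function $|q|+\psi_0$. Here $\psi_0>0$ on this annular domain, because $|q|$ is not harmonic there, and $\psi_0=0$ elsewhere.

Let $2\eta>0$ be the minimum of $\psi_0$ on an intermediate ellipse surrounding the segment. Put $\psi=\psi_0-\eta$ inside that ellipse and $\psi=[\psi_0-\eta]_+$ outside it. Then $|q|+\psi$ is subharmonic, and $\psi=-\eta$ on $[-Q,Q]$.

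Convolve $|q|$ and $\psi$ in the real direction with a narrow, smooth, even probability density, obtaining $\phi$ and $\psi_1$. If its support is small enough, then:

* $\psi_1\le-\eta/2$ on $[-Q,Q]$;
* $\psi_1$ is supported in $\{v-u<-c/2\}$;
* $c\,\phi(0)<\frac\eta2\,(\mathcal E(u)-J(\beta))$.

For small $s>0$, the profile $u_s=u+s(\phi-\phi(0))$ tracks on $(0,X)$, because $0\le\phi'=O(\tanh q)$. Its area is $\mathcal E(u)+s\phi(0)$. The function $v+s(\phi-\phi(0)+\psi_1)$ lies in $\mathcal F(u_s,c+s\eta/2)$ and equals $u_s$ on $|q|=X$. By (7),

$$\Lambda(c)\le J(\beta)+\frac c{c+s\eta/2}\big(\mathcal E(u)+s\phi(0)-J(\beta)\big)<\mathcal E(u)\le R .$$

### D.2 Step 2. The error floor

For a library on the line, $Z_2(z)=Z_1(-z)$ and $V_i=AZ_i'$. Put $n=m/A$ and $\Pi=Z_1Z_2/N^2$. Tolerance $\delta$ means $|\Pi'/\Pi-2n\tanh q|\le2\delta n$ on $[-Q,Q]$.

We may assume $2\delta nQ\le1$, since otherwise the claim holds for large $C$. Integrating shows that $g=\Pi\cosh^{-2n}-1$ satisfies $|g|\le4\delta nQ$ on $[0,Q]$.

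Continue $g$ to a fixed thin simply connected neighborhood of the polygonal path $0\to Q\to Q+i\pi\to i\pi$. There $|g|\le e^{O(m)}$, whatever $N$ is. At the endpoint,

$$g(i\pi)=|Z_1(i\pi)/N|^2e^{-2\pi in}-1,\qquad\text{so}\qquad|g(i\pi)|\ge2\operatorname{dist}(n,\mathbb Z).$$

Apply (P3) to $\log|g|$ on this neighborhood slit along $[0,Q]$. It gives $2\operatorname{dist}(n,\mathbb Z)\le(4\delta nQ)^\omega e^{O(m)}$ with $\omega=\omega(Q)>0$. Rearranging completes Theorem 3. □

## E ZERO ERROR

An exact library is exact on all of $\mathbb R$, by analyticity. After symmetrization, its profile tracks on $(0,\infty)$. Equations (4) and (6) give

$$\log(2N^2)\ge2mJ(1/A),\tag{12}$$

for records anywhere in $\mathbb R^2$.

### E.1 Step 1. Rational coupling

Write $2\epsilon=e_1/e_2$ with positive integers $e_1,e_2$. Use the saturated case of Appendix B.2 with $M=1$. For $|k|\le K$, replace $w_k$ by the least multiple $p_k$ of $2e_1\max\{1,|k^2-1|\}$ that is at least $m^5w_k/w_K$.

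Up to a common factor, the weights change by a relative $O(m^{-3})$. The ratios $V_k/Z_k$ therefore change by $O(m^{-2})$, so (9) persists and the solutions of (10) stay positive.

For $k\ne0$, the integer $e_1k$ divides both $p_{k-1}$ and $p_{k+1}$, where $p_l=0$ for $|l|>K$. Hence

$$d_k^-=\frac{e_2}{e_1}\Big(\frac{m(p_{k-1}-p_{k+1})}k-p_{k-1}-p_{k+1}\Big),\qquad d_k^+=Z_k-d_k^-$$

are positive integers. Take $d_k^\pm$ copies of $(k,\pm k)$, and $Z_0$ copies of the origin. This library is exact, contains the anchors, and has $\lesssim e^{m\hat I(\hat b)}$ records. Letting $\hat b\downarrow1/A$ and $\lambda_1\downarrow1$ matches (12).

### E.2 Step 2. Transcendental coupling

Clearing denominators in (1), exactness is the identity

$$\sum_{i,j,\pm}\big[(1+\epsilon)(x_i+y_j)-\epsilon(y_i+x_j)\mp2m\big]e^{q(x_i+y_j\pm1)}=0 .$$

Given an exact library, group the triples $(i,j,\pm)$ by their exponent. Within each group, the exponents agree and the coefficients sum to zero. For this fixed grouping, these conditions form a linear system in the $2N$ coordinates, with coefficients in $\mathbb Q[\epsilon]$. Every solution is an exact library.

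The system is solvable over $\mathbb R$, hence over $\mathbb Q(\epsilon)$. Because $\epsilon$ is transcendental, such a solution satisfies the system as an identity of rational functions. We may therefore replace $\epsilon$ by any $\epsilon'>0$ outside a finite set of poles. This gives an exact $N$-record library in $\mathbb R^2$ for the coupling $\epsilon'$.

Apply (12) with $A=1+2\epsilon'$ and let $\epsilon'\downarrow0$. Since $J(s)\to\log2$ as $s\uparrow1$, we obtain $2N^2\ge4^m$. This proves Theorem 4. □
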